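# Supervised Dictionary Learning at Exact Rank for Every Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lyu and Yao reduce supervised dictionary learning (SDL) to minimization over matrices of rank at most $r$. They show that low-rank projected gradient descent converges exponentially, up to an error floor, when the condition number $\kappa$ is below $3$. We remove the restriction on $\kappa$ and make the floor in objective value arbitrarily small, without raising the rank. First, we give a deterministic algorithm that converges exponentially for every $\kappa$, using a number of gradients per iteration that is independent of the dimension. For smooth unconstrained problems it approaches the global rank-$r$ optimum to relative error $\varepsilon$, with $\exp(O(r^2\kappa\log(2\kappa)/\varepsilon))$ gradients per iteration when $\varepsilon$ is small. Second, we prove that every randomized first-order method needs $\exp(\Omega(r^2(\kappa-1)/\varepsilon))$ gradients for this task. Third, for SDL data with a small explicit spectral gap, we show that one SVD per iteration suffices for exponential convergence to the exact global minimizer.

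## 1. Introduction

A dictionary that reconstructs a data set well need not be useful for predicting its labels. Supervised dictionary learning [MBP+08] asks for $r$ atoms that serve both purposes, and the resulting optimization problem is nonconvex. Lee, Lyu and Yao [LLY22] observed that it amounts to minimizing a convex function $f$ of a matrix of rank at most $r$ and an auxiliary variable, possibly within a convex set $\Theta$.

Their main result [LLY22, Thm. 4.2] concerns low-rank projected gradient descent (LPGD) for such problems. Suppose the restricted convexity and smoothness parameters of $f$ satisfy $L/\mu<3$. Then for a suitable stepsize $\tau$, some $\rho<1$, and every feasible $Z^\star$,

$$
\|Z_t-Z^\star\|_F\le \rho^t\|Z_0-Z^\star\|_F+\frac{\tau}{1-\rho}\Big(\sqrt{3r}\,\|\Delta X^\star\|_2+\|\Delta\Gamma^\star\|_F\Big), \tag{1}
$$

where $[\Delta X^\star,\Delta\Gamma^\star]$ is the gradient mapping at $Z^\star$.

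Two things separate (1) from a general guarantee of global optimality. One is the hypothesis $L/\mu<3$. The other is the last term, which we call the *error floor*. It vanishes only if $Z^\star$ is already stationary for the problem without the rank constraint. In unconstrained SDL, this forces the data matrix itself to have rank at most $r$. The present paper addresses both points and determines the cost of lowering the floor.

### 1.1. Contribution

1. (*Every condition number, and an adjustable floor.*) We give an algorithm that evaluates $f$ only at points of rank at most $r$ and satisfies a bound of the form (1) for every $L/\mu$. Its objective value approaches that of any feasible point up to a floor of order $(r/s)\|G^\star\|_F^2/\mu$. Here $G^\star$ is the gradient mapping at that point and $s\ge r$ is a free parameter. For fixed $L/\mu$, an iteration uses $e^{O(rs)}$ gradients in any dimension. Auxiliary variables are allowed, and convex constraints are met to a prescribed tolerance (Theorem 4.1 and Corollary 4.2).

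2. (*A matching lower bound.*) For every fixed $L/\mu>1$, reaching this floor requires $e^{\Omega(rs)}$ gradients once $s/r$ is large. This holds even for randomized methods that query matrices of any rank (Theorem 4.3).

3. (*Consequences for SDL.*) Filter-based and feature-based SDL with any positive ridge penalty can be solved to any relative accuracy on any data. Under an explicit spectral gap condition, no search is needed and there is no floor (Theorem 4.4).

### 1.2. Related works

The closest results are [LLY22] and its successor [LLY23], both of which assume $L/\mu<3$. Zhang [Zha24] proves global linear convergence of projected gradient descent when the unconstrained minimizer has low rank. At exact rank his condition is again $L/\mu<3$. McRae and Zhang [MZ26] show that this threshold is sharp for the landscape of the factored problem at exact rank, and their noisy recovery bound has a floor like that in (1). These two works do not need the gradient Lipschitz condition in our assumption A1.

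Large condition numbers are usually handled by raising the rank. To compete with the best rank-$r$ matrix, hard thresholding uses rank of order $(L/\mu)^2r$ [JTK14, LB18]. The method of [AS22] uses rank $O(r(L/\mu+\log(1/\varepsilon)))$. In SDL this means a larger dictionary. At exact rank, truncating the unconstrained minimizer loses a factor of up to $L/\mu$. Approximation schemes are known for particular explicit losses, such as weighted least squares with low-rank weights [RSW16] and entrywise $\ell_p$ losses [BBB+19]. We know of no earlier dimension-free scheme for general $f$.

Several ingredients below are borrowed. Enlarging a subspace by singular vectors of the gradient comes from greedy methods [SGS11]. Guessing the optimum inside a growing subspace is in the spirit of core-set algorithms [BHI02], and nets on matrix factors appear in [CP11]. For constraints we use the forward-backward envelope [PB13]. The lower bound hides a bump, as in [NY83].

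The iteration in Theorem 4.4(ii) is a generalized conditional gradient method [Bac15]. It is known that a singular value gap at a dual solution certifies global optimality [GRG18, Prop. 3], and inequality (11) is the local concavity bound of [BH18]. Our additions in that part are a condition that can be checked from the data and an explicit rate.

### 1.3. Notations

Let $\mathcal H=\mathbb R^{d_1\times d_2}\times\mathbb R^{d_3\times d_4}$. An element $Z=[X,\Gamma]$ has *matrix part* $X$ and *auxiliary part* $\Gamma$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Let $\sigma_j(Z)$ be the $j$th largest singular value of $X$, taken to be zero for $j>\min(d_1,d_2)$. For an integer $s\ge1$, define the norm

$$
\|Z\|_{(s)}:=\Big(\sum_{j\le s}\sigma_j(Z)^2+\|\Gamma\|^2\Big)^{1/2}\le\|Z\|.
$$

Note that $\sigma_j(Z)\le\|Z\|_{(s)}/\sqrt j$ for $j\le s$.

Let $\mathcal M_r=\{[X,\Gamma]:\operatorname{rank}X\le r\}$. Nearest-point maps onto $\mathcal M_r$ and $\Theta$ are denoted by $\Pi_r$ and $\Pi_\Theta$, with ties broken arbitrarily. For $W\in\mathcal H$ and $Z,Z'\in\mathcal M_r$, von Neumann's trace inequality and the triangle inequality give

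$$
|\langle W,Z-Z'\rangle|\le\|W\|_{(2r)}\|Z-Z'\|,\qquad \|\Pi_r(W)-Z\|\le2\|W-Z\|. \tag{2}
$$

Unless a parameter is said to be fixed, implied constants are absolute.

## 2. Problem formulation and background

### 2.1. Constrained and augmented low-rank estimation

Let $f:\mathcal H\to\mathbb R$ be differentiable, and let $\Theta\subseteq\mathcal H$ be a closed convex set meeting $\mathcal M_r$. The CALE problem of [LLY22] is

$$
\mathrm{OPT}:=\min\{f(Z):Z\in\Theta\cap\mathcal M_r\}.
$$

**A1.** (Restricted strong convexity and smoothness) *There are $0<\mu\le L$ such that for all $Z,Z'\in\mathcal M_r$,*

$$
\frac\mu2\|Z'-Z\|^2\le f(Z')-f(Z)-\langle\nabla f(Z),Z'-Z\rangle\le\frac L2\|Z'-Z\|^2, \tag{3}
$$

$$
\|\nabla f(Z')-\nabla f(Z)\|\le L\|Z'-Z\|. \tag{4}
$$

By (3), $f$ is coercive on $\mathcal M_r$, so the minimum is attained.

**Remark 2.1.** The statement of [LLY22, Thm. 4.2] lists only (3). Its proof bounds all Hessian eigenvalues along segments between points of $\mathcal M_r$, which implies (4).

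Some such condition is needed for (1) to hold. Take $r=1$, $E=\operatorname{diag}(1,0,\dots,0)$ and $J=I_{d+1}-E$, and let

$$
f(X)=\tfrac12\|X\|^2+\tfrac1{10}\langle E,X\rangle\langle J,X\rangle,\qquad\Theta=\operatorname{span}(E+J/\sqrt d).
$$

Then (3) holds with $\mu=1-\sqrt2/5$ and $L=1+\sqrt2/5$, and $0$ is stationary. However, the LPGD map $X\mapsto\Pi_1\Pi_\Theta(X-\tau\nabla f(X))$ sends $xE$ to $\frac12(1-\tau-\tau\sqrt d/10)xE$. Its iterates therefore diverge for large $d$.

### 2.2. Supervised dictionary learning

We are given data $X_{\rm data}\in\mathbb R^{p\times n}$, covariates $X_{\rm aux}\in\mathbb R^{q\times n}$, and labels $y_i\in\{0,\dots,k\}$. The multinomial logistic loss of $U\in\mathbb R^{n\times k}$ is

$$
\ell(U)=\sum_{i=1}^n\Big[\log\Big(1+\sum_{j=1}^k e^{U_{ij}}\Big)-\sum_{j=1}^k\mathbf 1(y_i=j)U_{ij}\Big].
$$

For $\xi,\nu>0$, the unconstrained lifted SDL problem is

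$$
\min_{\operatorname{rank}[A,B]\le r,\ \Gamma}\ \ell(\Phi^TA+X_{\rm aux}^T\Gamma)+\xi\|M-B\|^2+\nu\big(\|A\|^2+\|\Gamma\|^2\big). \tag{5}
$$

The filter-based model has $(M,\Phi)=(X_{\rm data},X_{\rm data})$. The feature-based model, after transposition, has $(M,\Phi)=(X_{\rm data}^T,I_n)$. Factoring $[A,B]$ returns the dictionary, the codes and the classifier.

We work in the variable $Z=[[\sqrt\nu A,\sqrt\xi B],\sqrt\nu\,\Gamma]$. This rescaling preserves the rank and puts the objective in the form

$$
f(Z)=\ell(\mathcal AZ)+\|Z-Z_M\|^2,\qquad Z_M=[[0,\sqrt\xi M],0].
$$

Here $\mathcal A$ is linear with operator norm $\|\Psi\|_2/\sqrt\nu$, where $\Psi=[\Phi^T,X_{\rm aux}^T]$. Since $0\preceq\nabla^2\ell\preceq\frac12I$ [Böh92], inequalities (3) and (4) hold on all of $\mathcal H$ with

$$
\mu=2,\qquad L/\mu=1+\|\Psi\|_2^2/(4\nu). \tag{6}
$$

## 3. Algorithms

### 3.1. Gradient mapping and merit function

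We use a direction $G$, a merit function $\psi$ and a constant $\Lambda$, defined in two cases.

- *Unconstrained case* ($\Theta=\mathcal H$). Put $G=\nabla f$, $\psi=f$ and $\Lambda=L$.
- *Constrained case.* Fix $0<\tau\le\mu/L^2$, put $\Lambda=2/\tau$, and let $Z^+=\Pi_\Theta(Z-\tau\nabla f(Z))$. Define

$$
G(Z)=\frac{Z-Z^+}{\tau},\qquad\psi(Z)=f(Z)+\langle\nabla f(Z),Z^+-Z\rangle+\frac{\|Z^+-Z\|^2}{2\tau}.
$$

In both cases set

$$
\kappa=\Lambda/\mu\ge1,\qquad g(Z)=\|G(Z)\|_{(2r)},\qquad S(Z)=\Pi_r\big(Z-G(Z)/\Lambda\big).
$$

### 3.2. Probing a ball

Suppose that an unknown $Z^\star\in\mathcal M_r$ lies within distance $\rho$ of $Z$. Compressing its matrix part to any pair of column and row subspaces does not raise the rank. If the subspaces are small, the compression can be guessed from a net. We evaluate $G$ at each guess, enlarge the subspaces using the result, and guess only the new coordinates.

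Set

$$
\zeta=\frac1{48\kappa},\qquad T=\lceil4/\zeta^2\rceil,\qquad m_0=\lceil18r/\zeta^2\rceil,\qquad\gamma=\frac{\zeta}{16T}.
$$

By the usual volume argument, the unit ball of a $D$-dimensional normed space contains a $\gamma$-net with at most $(3/\gamma)^D$ points. We fix such nets once and for all. Auxiliary parts are treated as vectors.

**Algorithm 1: $\operatorname{Probe}(Z,\rho,m)$, for $Z=[X,\Gamma]\in\mathcal M_r$**

1. Set $P_0=Z$ and $\mathcal U_0=\mathcal V_0=\mathcal W_0=\{0\}$. Initialize $a\in\mathbb R^{d_1\times2r}$, $b\in\mathbb R^{d_2\times2r}$ and $c\in\mathbb R^{d_3d_4}$ to zero.
2. For $j=0,\dots,T-1$:
   - If $j=0$, set $D_0=G(Z)$ and $n_0=m+m_0$. Otherwise set $D_j=G(P_j)-G(Z)$ and $n_j=m_0$.
   - Let $\mathcal U_{j+1}$ be spanned by $\mathcal U_j$, the columns of $X$, and the $n_j$ leading left singular vectors of the matrix part of $D_j$ (all of them if there are fewer). Define $\mathcal V_{j+1}$ likewise from rows and right singular vectors. Let $\mathcal W_{j+1}$ be spanned by $\mathcal W_j$ and the auxiliary part of $D_j$.
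   - Let the columns of $U_j$ be an orthonormal basis of $\mathcal U_{j+1}\cap\mathcal U_j^\perp$. Define $V_j$ and $W_j$ likewise.
   - Branch over all $(A_j,B_j,C_j)$ of matching sizes. Here $A_j$ ranges over the net for the operator norm, and $B_j,C_j$ range over the nets for the Frobenius norm.
   - On each branch, add $U_jA_j$, $V_jB_j$ and $W_jC_j$ to $a$, $b$ and $c$, respectively. Set $P_{j+1}=\Pi_r(Z+\rho[ab^T,c])$.
3. Return the set of all points $P_0,\dots,P_{T-1}$ on all branches.

### 3.3. Branching low-rank gradient descent

The main algorithm probes at geometrically decreasing radii. It uses large subspaces only at the last few radii.

**Algorithm 2: Branching LPGD**

1. **Input:** $Z_0\in\mathcal M_r$ and an integer $s\ge r$. Set $K=\lceil\log_2(8\kappa\sqrt{s/r})\rceil$.
2. For $t=1,2,\dots$:
   - Set $\rho_i=2^{-i}\cdot4g(Z_{t-1})/\mu$ for $i\ge0$.
   - For each $u=0,\dots,K$, set $\mathcal L_{u,0}=\{Z_{t-1}\}$ and
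   $$
   \mathcal L_{u,i+1}=\bigcup_{Z\in\mathcal L_{u,i}}\operatorname{Probe}\big(Z,\ \rho_i,\ 2r+\lceil4^{i-u}s\rceil\big),\qquad i=0,\dots,u.
   $$
   - Let $\mathcal L$ be the union of these lists. Let $Z_t$ minimize $g$ over $\mathcal L$, and let $\widehat Z_t$ minimize $\psi$ over $S(\mathcal L)$.
3. **Output:** $Z_t$ and $\widehat Z_t$, both in $\mathcal M_r$.

## 4. Statement of Results

### 4.1. Exponential convergence for every condition number

**Theorem 4.1.** (Exponential convergence with an adjustable floor) *Assume A1, with no restriction on $L/\mu$. Let $Z^\star\in\Theta\cap\mathcal M_r$ be arbitrary, and write $G^\star=G(Z^\star)$ and $\delta_0=\|Z_0-Z^\star\|$. Then Algorithm 2 satisfies the following for all $t\ge1$.*

**(i)** *The iterates obey*

$$
\|Z_t-Z^\star\|\le2\kappa\,2^{-t}\delta_0+\frac{68\kappa}{\mu}\|G^\star\|_{(2r)}.
$$

*In particular, if $Z^\star$ is a stationary point of $f$ over $\Theta$, then $\|Z_t-Z^\star\|\le2\kappa\,2^{-t}\delta_0$.*

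**(ii)** *The merit values obey*

$$
\psi(\widehat Z_t)-f(Z^\star)\le4^{-t}\mu\delta_0^2+\frac{256\,r}{s\mu}\|G^\star\|_{(s)}^2.
$$

**(iii)** *Each iteration evaluates $(f,\nabla f)$ only on $\mathcal M_r$. The number of evaluations is at most*

$$
\exp\Big(O\Big(r\big(s+\kappa^4r\log(2\kappa s/r)\big)\log(2\kappa)\Big)\Big),
$$

*independently of $d_1,\dots,d_4$. For fixed $\kappa$ this is $e^{O(rs)}$.*

If $G^\star=[\Delta X^\star,\Delta\Gamma^\star]$, then $\|G^\star\|_{(2r)}\le\sqrt{2r}\|\Delta X^\star\|_2+\|\Delta\Gamma^\star\|$. So (i) extends (1) to every condition number, with the gradient mapping taken at the stepsize of Section 3.1.

At $s=r$, the floor in (ii) is the objective-value counterpart of the floor in (1). It tends to zero as $s$ grows, while the rank stays at most $r$. Taking $Z^\star$ to be a global minimizer gives a relative error bound.

**Corollary 4.2.** (Global optimality at exact rank) *Assume A1. Suppose also that $\nabla f$ is $L$-Lipschitz on $\mathcal H$ and that $\Delta:=\mathrm{OPT}-\inf_\Theta f$ is finite. Let $Z^\star$ attain $\mathrm{OPT}$ and let $\varepsilon\in(0,1)$. Take $s=\lceil512\kappa r/\varepsilon\rceil$, and put $e_t=\varepsilon\Delta+4^{-t}\mu\delta_0^2$.*

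**(i)** *In the unconstrained case, $f(\widehat Z_t)\le\mathrm{OPT}+e_t$.*

**(ii)** *In the constrained case with $\tau\le\mu/(2L^2)$, the point $\widehat Z_t^+\in\Theta$ satisfies*

$$
f(\widehat Z_t^+)\le\mathrm{OPT}+e_t,\qquad\|\widehat Z_t^+-\widehat Z_t\|^2\le4\tau(\Delta+e_t).
$$

*If $\varepsilon\le(2\kappa)^{-4}$, each iteration uses $\exp(O(r^2\kappa\log(2\kappa)/\varepsilon))$ evaluations.*

### 4.2. Optimality of the number of gradients

The next theorem concerns the unconstrained case without an auxiliary variable.

**Theorem 4.3.** (Lower bound) *Let $\kappa>1$ and $n\ge64r$, and put $\beta=\min\{1,(\kappa-1)/2\}$. There are $h>0$ and a finite family $\mathcal F$ of $C^2$ functions on $\mathbb R^{n\times n}$, each satisfying $I\preceq\nabla^2f\preceq\kappa I$ everywhere, with the following properties.*

**(i)** *Each $f\in\mathcal F$ has a unique minimizer $Z^\star$ over $\mathcal M_r$, and*

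$$
h=\frac\beta{24}\|Z^\star\|^2\ge\frac{\beta r}{96n}\|\nabla f(Z^\star)\|^2.
$$

*If $n\ge\kappa r$, then also $h\ge\frac{(\kappa-1)r}{432n}\Delta$, where $\Delta=\mathrm{OPT}-\inf f$.*

**(ii)** *Consider any randomized algorithm that evaluates $(f,\nabla f)$ at no more than $N$ matrices, of arbitrary rank. For some $f\in\mathcal F$, it outputs a point $Z\in\mathcal M_r$ with $f(Z)<\mathrm{OPT}+h$ with probability at most $(N+1)e^{-rn/100}$.*

To compare with Theorem 4.1, fix $\kappa>1$ and $C\ge1$, and take $n=\lfloor\beta s/(100C)\rfloor$. Once $s/r$ is large, reaching the floor $C(r/s)\|\nabla f(Z^\star)\|^2/\mu$ with probability $1/2$ requires $e^{\Omega(rs)}$ evaluations. The exponent $rs$ is therefore optimal.

To compare with Corollary 4.2, take $n=\lfloor(\kappa-1)r/(500\varepsilon)\rfloor$. If $\varepsilon$ is at most a small constant times $1-1/\kappa$, then error $\varepsilon\Delta$ requires $\exp(\Omega(r^2(\kappa-1)/\varepsilon))$ evaluations. For $\kappa\ge2$ and $\varepsilon$ below a small constant times $\kappa^{-4}$, the upper and lower exponents thus agree up to a factor $O(\log\kappa)$.

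The term $4^{-t}\mu\delta_0^2$ does not affect these comparisons. Starting from $Z_0=0$, it falls below $h/100$ after $O(\log(2/\beta))$ iterations.

### 4.3. Exponential convergence for SDL

Write $\sigma_j=\sigma_j(X_{\rm data})$. When $\sigma_r>0$, define $\theta\ge0$ by

$$
\theta^2=\frac{\sigma_{r+1}^2+nw/(2\nu\xi)}{\sigma_r^2},\qquad w=\begin{cases}\sigma_{r+1}^2&\text{filter-based},\\1&\text{feature-based}.\end{cases}
$$

**Theorem 4.4.** (Global optimization of SDL) *Consider (5) with any $\xi,\nu>0$, in the variable $Z$ and with $\kappa=L/\mu$ as in (6).*

**(i)** *For all data and labels, Algorithm 2 satisfies Theorem 4.1 and Corollary 4.2(i), and $\Delta\le\mathrm{OPT}$.*

**(ii)** *If $\sigma_r>0$ and $\theta<1$, then (5) has a unique global minimizer $Z^\star$. Put $\alpha=(1-\theta)/(\kappa-\theta)$. From any $Y_0\in\mathcal H$, iterate*

$$
Y_{t+1}=(1-\alpha)Y_t+\alpha\,\Pi_r\big(Y_t-\tfrac12\nabla f(Y_t)\big).
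$$

*Then for all $t\ge0$,*

$$
\|\Pi_r(Y_t)-Z^\star\|^2\le\frac4\alpha(1-\alpha)^t\|Y_0-Z^\star\|^2.
$$

For comparison, exact convergence in [LLY22, Thms. 4.4 and 4.5] requires both $L/\mu<3$ and, without constraints, $\sigma_{r+1}=0$. When $\xi$ and $\nu$ are proportional to $n$, our condition for the filter-based model asks only for a relative gap of order $1/n$ between $\sigma_r$ and $\sigma_{r+1}$.

## 5. Concluding Remarks

Rank-constrained problems satisfying A1 can be solved at exact rank, for every condition number, with a number of gradients independent of the dimension. Lowering the floor by a factor $s/r$ costs $e^{\Theta(rs)}$ gradients in the worst case, even when $L/\mu$ is close to one.

Algorithm 2 settles a question of complexity and is not intended as a practical substitute for LPGD. Its cost per iteration is exponential in $r^2$, and with constraints its rank-$r$ output is only nearly feasible. The iteration of Theorem 4.4(ii) has the same cost per step as LPGD. We do not claim that the $\kappa^4$ term in Theorem 4.1(iii) is optimal. The lower bound concerns general CALE objectives, so the structure of SDL may permit faster schemes.

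## Appendix A. Proof of main results

### A.1. Proof of Theorem 4.1 and Corollary 4.2

We first record the properties of $G$ and $\psi$ shared by the two cases of Section 3.1. We then show that probing can halve the distance to $Z^\star$.

**Lemma A.1.** (Gradient mapping inequalities) *Assume A1. For $Z,Z'\in\mathcal M_r$ and $Z^\star\in\Theta\cap\mathcal M_r$,*

$$
\|G(Z)-G(Z')\|\le\Lambda\|Z-Z'\|,\qquad\langle G(Z)-G(Z'),Z-Z'\rangle\ge\frac\mu2\|Z-Z'\|^2, \tag{7}
$$

$$
\psi(S(Z))-f(Z^\star)+\frac\mu2\|Z-Z^\star\|^2\le\langle G(Z),Z'-Z^\star\rangle+\frac\Lambda2\|Z'-Z\|^2. \tag{8}
$$

*Proof.* The point $S(Z)$ minimizes the right side of (8) over $Z'\in\mathcal M_r$. It therefore suffices to prove (8) for every $Z'$ with $\psi(Z')$ in place of $\psi(S(Z))$.

Adding the lower bounds in (3) for $(Z,Z')$ and $(Z',Z)$ gives

$$
\langle\nabla f(Z)-\nabla f(Z'),Z-Z'\rangle\ge\mu\|Z-Z'\|^2.
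$$

In the unconstrained case, this and (4) prove (7). For (8), subtract the lower bound in (3) at $(Z,Z^\star)$ from the upper bound at $(Z,Z')$.

Now consider the constrained case. Since $\Pi_\Theta$ is nonexpansive,

$$
\|Z^+-Z'^+\|^2\le(1-2\tau\mu+\tau^2L^2)\|Z-Z'\|^2\le(1-\tau\mu/2)^2\|Z-Z'\|^2.
$$

This gives (7).

For (8), write $G=G(Z)$ and $D=Z'-Z$. The point $Z'^+$ minimizes over $\Theta$ the quadratic expression defining $\psi(Z')$, so we may replace it by $Z^+$ to get an upper bound. Moreover, (3) gives $f(Z')+\langle\nabla f(Z'),Z-Z'\rangle\le f(Z)$. Hence

$$
\begin{aligned}
\psi(Z')&\le f(Z)+\langle\nabla f(Z'),Z^+-Z\rangle+\frac{\|\tau G+D\|^2}{2\tau}\\
&\le f(Z)+\langle\nabla f(Z),Z^+-Z\rangle+\tau\|G\|^2+\langle G,D\rangle+\frac{\|D\|^2}\tau.
\end{aligned}
$$

The second line uses (4) and $\tau L\|D\|\|G\|\le\frac\tau2\|G\|^2+\frac1{2\tau}\|D\|^2$, which holds because $\tau L\le1$.

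The optimality condition for the projection is $\langle\nabla f(Z)-G,Z^\star-Z^+\rangle\ge0$. Together with (3), it gives

$$
f(Z^\star)-\frac\mu2\|Z-Z^\star\|^2\ge f(Z)+\langle\nabla f(Z),Z^+-Z\rangle+\tau\|G\|^2+\langle G,Z^\star-Z\rangle.
$$

Subtracting the last two displays finishes the proof. ∎

**Lemma A.2.** (A successful branch) *Assume A1. Let $Z,Z^\star\in\mathcal M_r$ satisfy $\|Z-Z^\star\|\le\rho$, and write $G^\star=G(Z^\star)$. There are $P\in\operatorname{Probe}(Z,\rho,m)$ and $\bar P\in\mathcal M_r$ such that $\|P-\bar P\|\le\zeta\rho$, $\|\bar P-Z^\star\|\le\rho$, and*

$$
\langle G(P),\bar P-Z^\star\rangle\le\zeta\Lambda\rho^2+\sqrt{2r}\,\sigma_{m+1}(G^\star)\rho.
$$

*Proof.* Write $Z=[X,\Gamma]$ and $Z^\star=[X^\star,\Gamma^\star]$. By the SVD,

$$
Z^\star-Z=\rho[a_\star b_\star^T,c_\star],
$$

where $a_\star,b_\star$ have $2r$ columns and $\|a_\star\|_2,\|b_\star\|,\|c_\star\|\le1$.

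The bases $U_j,V_j,W_j$ depend only on choices made before step $j$. We can therefore follow a branch on which $A_j,B_j,C_j$ are within $\gamma$ of $U_j^Ta_\star,V_j^Tb_\star,W_j^Tc_\star$, in their respective norms, for every $j$. On this branch define

$$
\mathcal P_j[X',\Gamma']=[\Pi_{\mathcal U_j}X'\Pi_{\mathcal V_j},\ \Pi_{\mathcal W_j}\Gamma'],\qquad\bar P_j=Z+\mathcal P_j(Z^\star-Z).
$$

The maps $\mathcal P_j$ are orthogonal projections with increasing ranges. We have $\bar P_0=Z$. For $j\ge1$, the subspaces contain the columns and rows of $X$, so $\bar P_j$ has matrix part $\Pi_{\mathcal U_j}X^\star\Pi_{\mathcal V_j}$. Thus every $\bar P_j$ lies in $\mathcal M_r$.

*Rounding error.* Let $\delta=\gamma T=\zeta/16$. After $j$ steps, each of

$$
\|a-\Pi_{\mathcal U_j}a_\star\|_2,\qquad\|b-\Pi_{\mathcal V_j}b_\star\|,\qquad\|c-\Pi_{\mathcal W_j}c_\star\|
$$

is at most $\delta$. It follows that

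$$
\|Z+\rho[ab^T,c]-\bar P_j\|\le\big(\delta(1+\delta)+\delta+\delta\big)\rho\le4\delta\rho.
$$

By (2), $\|P_j-\bar P_j\|\le\zeta\rho/2$. In particular, $\|P_j-Z\|\le2\rho$.

*Choice of the step.* The increments $\bar P_{j+1}-\bar P_j$ are mutually orthogonal, and their squared norms sum to at most $\rho^2$. Some $j<T$ therefore satisfies

$$
\|\bar P_{j+1}-\bar P_j\|\le\rho/\sqrt T\le\zeta\rho/2.
$$

Take $P=P_j$ and $\bar P=\bar P_{j+1}$. Then $\|P-\bar P\|\le\zeta\rho$. The vector $\bar P-Z^\star=-(I-\mathcal P_{j+1})(Z^\star-Z)$ has norm at most $\rho$ and is orthogonal to the range of $\mathcal P_{j+1}$.

*The inner product.* For $i\le j$, this range contains the auxiliary part of $D_i$ and the $n_i$ leading terms in the SVD of its matrix part. Removing them and applying (2) gives

$$
|\langle D_i,\bar P-Z^\star\rangle|\le\sqrt{2r}\,\sigma_{n_i+1}(D_i)\rho.
$$

Weyl's inequality and (7) give

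$$
\sigma_{m+m_0+1}(D_0)\le\sigma_{m+1}(G^\star)+\sigma_{m_0+1}(G(Z)-G^\star)\le\sigma_{m+1}(G^\star)+\frac{\Lambda\rho}{\sqrt{m_0}}.
$$

If $j\ge1$, then (7) also gives $\sigma_{m_0+1}(D_j)\le2\Lambda\rho/\sqrt{m_0}$. Finally, $G(P)$ equals $D_0$ when $j=0$ and $D_0+D_j$ otherwise. The claim follows because $3\sqrt{2r/m_0}\le\zeta$. ∎

**Lemma A.3.** (Halving) *In Lemma A.2, suppose also that $Z^\star\in\Theta$ and $m\ge2r$. Put $g^\star=\|G^\star\|_{(2r)}$. The point $P$ then satisfies the following.*

**(i)** *If $\rho\ge32g^\star/\mu$, then $\|P-Z^\star\|\le\rho/2$.*

**(ii)** *If $\sqrt{2r}\,\sigma_{m+1}(G^\star)\le\mu\rho/16$, then*

$$
\psi(S(P))-f(Z^\star)+\frac\mu2\|P-Z^\star\|^2\le\frac{\mu\rho^2}8.
$$

*Proof.* Since $m\ge2r$, we have $\sqrt{2r}\,\sigma_{m+1}(G^\star)\le g^\star$. Also $\|P-Z^\star\|\le2\rho$. By (7), (2) and Lemma A.2,

$$
\begin{aligned}
\frac\mu2\|P-Z^\star\|^2&\le\langle G(P)-G^\star,P-\bar P\rangle+\langle G(P),\bar P-Z^\star\rangle-\langle G^\star,\bar P-Z^\star\rangle\\
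&\le3\zeta\Lambda\rho^2+2g^\star\rho.
\end{aligned}
$$

Since $3\zeta\Lambda=\mu/16$, this proves (i).

For (ii), apply (8) with $Z=P$ and $Z'=\bar P$. Its right side is at most $\zeta\Lambda\rho^2+\mu\rho^2/16+\Lambda\zeta^2\rho^2/2\le\mu\rho^2/8$. ∎

**Proof of Theorem 4.1.** Fix an iteration $t$, and write $Z=Z_{t-1}$ and $g^\star=\|G^\star\|_{(2r)}$. By (2) and (7), every $P\in\mathcal M_r$ satisfies

$$
\|P-Z^\star\|\le\frac2\mu\big(g(P)+g^\star\big),\qquad g(P)\le g^\star+\Lambda\|P-Z^\star\|. \tag{9}
$$

**(i)** We claim that $g(Z_t)\le\max\{g(Z)/2,\ 33\kappa g^\star\}$. Since $Z\in\mathcal L$, we may assume that $g(Z)>33\kappa g^\star$. Then (9) gives $\|Z-Z^\star\|\le\rho_0$.

Let $i$ be the first index in $\{0,\dots,K\}$ with $\rho_i<32g^\star/\mu$, and let $i=K+1$ if there is none. By Lemma A.3(i) and induction, $\mathcal L_{K,i}$ contains a point $P$ with $\|P-Z^\star\|\le\rho_i$. If $i\le K$, then (9) gives $g(P)\le33\kappa g^\star$. If $i=K+1$, it gives

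$$
g(P)\le g^\star+2\kappa2^{-K}g(Z)\le g^\star+g(Z)/4\le g(Z)/2.
$$

This proves the claim. Iterating it and using $g(Z_0)\le g^\star+\Lambda\delta_0$, we obtain

$$
g(Z_t)\le2^{-t}\Lambda\delta_0+33\kappa g^\star\qquad(t\ge0). \tag{10}
$$

Part (i) follows from (9) and (10).

**(ii)** We may assume that $\psi(S(P))>f(Z^\star)$ for all $P\in\mathcal L$, since otherwise the assertion is immediate. Taking $Z'=Z$ in (8) gives

$$
0<\psi(S(Z))-f(Z^\star)\le g(Z)\|Z-Z^\star\|-\frac\mu2\|Z-Z^\star\|^2\le\frac{g(Z)^2}{2\mu}=\frac{\mu\rho_0^2}{32}.
$$

In particular, $\|Z-Z^\star\|\le2g(Z)/\mu\le\rho_0$.

Put $\omega=\sqrt{r/s}\,\|G^\star\|_{(s)}/\mu$, so that the asserted floor is $256\mu\omega^2$. If $\rho_0^2<512\omega^2$, the last display proves (ii). Otherwise, let $u\le K$ be the largest index with $\rho_u^2\ge512\omega^2$.

For $i\le u$, the list $\mathcal L_{u,i+1}$ is built with $m=2r+j$, where $j=\lceil4^{i-u}s\rceil\le s$. Therefore

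$$
\sqrt{2r}\,\sigma_{m+1}(G^\star)\le\sqrt{2r/j}\,\|G^\star\|_{(s)}\le\sqrt2\,2^{u-i}\mu\omega\le\frac{\mu\rho_i}{16}.
$$

So Lemma A.3(ii) applies to any point of $\mathcal L_{u,i}$ within $\rho_i$ of $Z^\star$. Since $\psi(S(P))>f(Z^\star)$, it yields a point $P\in\mathcal L_{u,i+1}$ within $\rho_{i+1}$ of $Z^\star$. By induction the lemma applies at $i=u$, where it gives

$$
\psi(\widehat Z_t)-f(Z^\star)\le\mu\rho_u^2/8.
$$

If $u<K$, maximality gives $\rho_u^2<2048\omega^2$, and (ii) follows. If $u=K$, we use $4^{-K}\le r/(64\kappa^2s)$, inequality (10) at $t-1$, and $(g^\star)^2\le2\|G^\star\|_{(s)}^2$. These give

$$
\frac{\mu\rho_K^2}8=\frac{2\cdot4^{-K}g(Z)^2}\mu\le\frac r{32s\mu}\Big(8\cdot4^{-t}\mu^2\delta_0^2+4356\|G^\star\|_{(s)}^2\Big)\le4^{-t}\mu\delta_0^2+256\mu\omega^2.
$$

**(iii)** Multiplying the sizes of the nets shows that $\operatorname{Probe}(\cdot,\cdot,m)$ returns at most

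$$
T(3/\gamma)^{4r(r+m+Tm_0)+T}
$$

points. Here $T=O(\kappa^2)$, $m_0=O(\kappa^2r)$ and $1/\gamma=O(\kappa^3)$. The logarithm of this number is thus $O(r(m+\kappa^4r)\log(2\kappa))$.

For each $u$, the values of $m$ at the levels $i=0,\dots,u$ sum to at most $4s/3+(2r+1)(K+1)$. Since $K+1=O(\log(2\kappa s/r))$, the size of $\mathcal L$ obeys the asserted bound. Each $P\in\mathcal L$ requires one evaluation at $P$ and one at $S(P)$, and both points lie in $\mathcal M_r$. ∎

**Proof of Corollary 4.2.** In the unconstrained case, a gradient step from $Z^\star$ with stepsize $1/L$ decreases $f$ by at least $\|G^\star\|^2/(2L)$. Hence $\|G^\star\|^2\le2\Lambda\Delta$.

In the constrained case, smoothness and $\tau\le1/(2L)$ give, for every $Z$,

$$
f(Z^+)+\frac{\|Z^+-Z\|^2}{4\tau}\le\psi(Z).
$$

Since $Z^\star\in\Theta$, the optimality condition for the projection gives $\psi(Z^\star)\le f(Z^\star)-\tau\|G^\star\|^2/2$. Combining these two inequalities at $Z^\star$ shows again that $\|G^\star\|^2\le2\Lambda\Delta$.

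In both cases, the floor in Theorem 4.1(ii) is at most $512\kappa r\Delta/s\le\varepsilon\Delta$. Thus $\psi(\widehat Z_t)\le\mathrm{OPT}+e_t$, which proves (i). Part (ii) follows from the last display and $f(\widehat Z_t^+)\ge\inf_\Theta f$. The evaluation bound follows from Theorem 4.1(iii), because $\kappa^4\log(2\kappa/\varepsilon)=O(\kappa/\varepsilon)$ when $\varepsilon\le(2\kappa)^{-4}$. ∎

### A.2. Proof of Theorem 4.3

We start from a quadratic function with many well-separated rank-$r$ minimizers, and lower it near one of them. The following packing estimate is standard; we include a proof to fix the constant.

**Lemma A.4.** (Packing of projectors) *If $n\ge64r$, there are at least $e^{rn/100}$ orthogonal projectors of rank $r$ on $\mathbb R^n$ with pairwise Frobenius distances at least $\sqrt r$.*

*Proof.* Let $\Xi$ be an $n\times r$ standard Gaussian matrix. By [DS01, Thm. II.13],

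$$
\mathbb P\big(\sigma_r(\Xi)\le\sqrt n-\sqrt r-x\big)\le e^{-x^2/2}\qquad(x>0).
$$

So $\sigma_r(\Xi)\ge\sqrt n/2$ with probability at least $1/2$. Condition on this event, and let $P$ be the projector onto the range of $\Xi$. Then $P\preceq(4/n)\Xi\Xi^T$.

Fix a rank-$r$ projector $P'$. If $\|P-P'\|^2<r$, then $\operatorname{tr}(PP')>r/2$, and hence $\|P'\Xi\|^2>nr/8$. Before conditioning, $\|P'\Xi\|^2$ is chi-squared with $r^2$ degrees of freedom. Markov's inequality for $\exp(\|P'\Xi\|^2/4)$ therefore bounds the conditional probability by

$$
2\cdot2^{r^2/2}e^{-nr/32}\le e^{-nr/100}.
$$

The open balls of radius $\sqrt r$ around a maximal $\sqrt r$-separated family cover all rank-$r$ projectors. A union bound finishes the proof. ∎

**Proof of Theorem 4.3.** Set

$$
c=1+\beta,\qquad\lambda=\kappa-1-2\beta\ge0,\qquad a=\frac1{c+\lambda r/n},\qquad R=\frac{a\sqrt r}2,\qquad h=\frac{\beta R^2}6.
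$$

For each projector $P$ in the family of Lemma A.4, define

$$
f_0(X)=\frac c2\|X\|^2+\frac\lambda{2n}(\operatorname{tr}X)^2-\operatorname{tr}X,\qquad f_P(X)=f_0(X)-h\Big(1-\frac{\|X-aP\|^2}{R^2}\Big)_+^3.
$$

Let $\mathcal F$ consist of the functions $f_P$.

The Hessian of $f_0$ has eigenvalues $1+\beta$ and $\kappa-\beta$. The function $E\mapsto(1-\|E\|^2)_+^3$ is $C^2$. At $\|E\|=v\le1$, its Hessian has eigenvalues $-6(1-v^2)^2$ and $(1-v^2)(30v^2-6)$, both in $[-6,6]$. The bump therefore changes the Hessian by at most $6h/R^2=\beta$ in operator norm. Hence $I\preceq\nabla^2f_P\preceq\kappa I$.

**(i)** If $\operatorname{rank}X\le r$, then $(\operatorname{tr}X)^2\le r\|X\|^2$, so

$$
f_0(X)\ge\frac{(\operatorname{tr}X)^2}{2ar}-\operatorname{tr}X\ge-\frac{ar}2.
$$

Equality holds at $aP$, which is also the only point where the bump has height $h$. Thus $Z^\star=aP$ is the unique minimizer of $f_P$ over $\mathcal M_r$, and $\mathrm{OPT}=-ar/2-h$.

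We have $h=\beta a^2r/24=\beta\|Z^\star\|^2/24$. The gradient $\nabla f_P(aP)=ca(P-I)$ has squared norm at most $4a^2n$. This proves the first assertion.

Next, $\min f_0=-n/(2(\kappa-\beta))\ge-n/\kappa$ and $f_P\ge f_0-h$, so $\Delta\le n/\kappa$. If $n\ge\kappa r$, then $a\ge1/3$. Since $\beta\kappa\ge(\kappa-1)/2$,

$$
h\ge\frac{\beta r}{216}\ge\frac{(\kappa-1)r}{432n}\Delta.
$$

**(ii)** The open balls $\mathcal B_P$ of radius $R$ around the points $aP$ are disjoint. Outside $\mathcal B_P$, the value and gradient of $f_P$ agree with those of $f_0$. Any $Z\in\mathcal M_r$ with $f_P(Z)<\mathrm{OPT}+h=-ar/2$ must lie in $\mathcal B_P$.

Fix the random seed, and run the algorithm with answers taken from $f_0$. Its queries and output meet at most $N+1$ of the balls. For every other $P$, the run on $f_P$ is identical and fails. Averaging over the seed and over a uniformly chosen $P$ proves (ii). ∎

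### A.3. Proof of Theorem 4.4

Part (i) follows from (6) and $f\ge0$. We prove (ii) in two steps. Write $\varphi=\ell\circ\mathcal A$.

*Step 1: the global minimizer.* Each row of $\nabla\ell$ is a subvector of a difference of two probability vectors. Hence $\nabla\ell$ takes values in the ball $\mathcal Q=\{Q:\|Q\|^2\le2n\}$.

For $Q\in\mathcal Q$, let $N(Q)=Z_M-\frac12\mathcal A^*Q$. Its matrix part is $N_Q=[-\Phi Q/(2\sqrt\nu),\ \sqrt\xi M]$, and

$$
\xi MM^T\preceq N_QN_Q^T\preceq\xi MM^T+\frac n{2\nu}\Phi\Phi^T.
$$

The matrix $\Phi\Phi^T$ equals $MM^T$ in the filter-based model and $I$ in the feature-based model. In both cases it follows that

$$
\sigma_r(N_Q)>0,\qquad\sigma_{r+1}(N_Q)\le\theta\,\sigma_r(N_Q).
$$

So $\Pi_r(N(Q))$ is unique and depends continuously on $Q\in\mathcal Q$.

By Brouwer's theorem, the map $Q\mapsto\nabla\ell(\mathcal A\,\Pi_r(N(Q)))$ has a fixed point $Q^\star\in\mathcal Q$. Put $Z^\star=\Pi_r(N(Q^\star))$. Then $N(Q^\star)=Z^\star-\frac12\nabla f(Z^\star)$. Thus $-\frac12\nabla f(Z^\star)$ is the discarded tail of an SVD. It has zero auxiliary part and operator norm at most $\theta\sigma_r(Z^\star)$.

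If $\theta>0$, then $Z^\star$ is consequently still a nearest point of $\mathcal M_r$ to $Z^\star-\nabla f(Z^\star)/(2\theta)$. Expanding the squared distances gives

$$
\langle\nabla f(Z^\star),Z-Z^\star\rangle\ge-\theta\|Z-Z^\star\|^2\qquad(Z\in\mathcal M_r). \tag{11}
$$

If $\theta=0$, the gradient vanishes and (11) is trivial. Since $f$ is $2$-strongly convex, (11) gives $f(Z)-f(Z^\star)\ge(1-\theta)\|Z-Z^\star\|^2$ on $\mathcal M_r$. Hence $Z^\star$ is the unique global minimizer.

*Step 2: the rate.* Define

$$
\varphi_0(Y)=\varphi(Y)-\varphi(Z^\star)-\langle\nabla\varphi(Z^\star),Y-Z^\star\rangle.
$$

This function is convex and nonnegative, vanishes at $Z^\star$, and has a $2(\kappa-1)$-Lipschitz gradient.

The point $P=\Pi_r(Y_t-\frac12\nabla f(Y_t))$ minimizes $\|Z-Z_M\|^2+\langle\nabla\varphi(Y_t),Z\rangle$ over $\mathcal M_r$. Comparing it with $Z^\star$ and using (11), we get

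$$
\langle\nabla\varphi_0(Y_t),P-Z^\star\rangle\le-\|P-Z^\star\|^2-\langle\nabla f(Z^\star),P-Z^\star\rangle\le-(1-\theta)\|P-Z^\star\|^2.
$$

Convexity gives $\langle\nabla\varphi_0(Y_t),Z^\star-Y_t\rangle\le-\varphi_0(Y_t)$. Smoothness then yields

$$
\varphi_0(Y_{t+1})\le(1-\alpha)\varphi_0(Y_t)-\alpha(1-\theta)\|P-Z^\star\|^2+\alpha^2(\kappa-1)\|P-Y_t\|^2.
$$

We also have the identity

$$
\|Y_{t+1}-Z^\star\|^2=(1-\alpha)\|Y_t-Z^\star\|^2+\alpha\|P-Z^\star\|^2-\alpha(1-\alpha)\|P-Y_t\|^2.
$$

Let $V_t=\varphi_0(Y_t)+(1-\theta)\|Y_t-Z^\star\|^2$. Since $\alpha(\kappa-1)=(1-\alpha)(1-\theta)$, the last two displays give $V_{t+1}\le(1-\alpha)V_t$. Moreover, $V_0\le(\kappa-\theta)\|Y_0-Z^\star\|^2$. Therefore

$$
\|Y_t-Z^\star\|^2\le\alpha^{-1}(1-\alpha)^t\|Y_0-Z^\star\|^2,
$$

and (2) completes the proof. ∎
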